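# How Far Can a Random Split Hide a True Predictor? The Exact Exponent for Designs with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-and-merge variable selection regresses the response on random subsets of the predictors. A true predictor can be lost in its subset because the omitted predictors cancel its coefficient. This paper determines how complete the cancellation can be.

Suppose that the covariance of the predictors has eigenvalues in $[1,\kappa]$ and that the coefficient vector has norm at most one. The dimension and the sparsity are arbitrary. We show that, for some subset fraction $q\le 1/K$, a predictor with true coefficient $\beta_j$ has mean subset coefficient at least $(|\beta_j|/40\kappa)^{1/\omega}$ in absolute value. The exponent $\omega$ is a harmonic measure in an ellipse, and it cannot be improved. For fixed $K$ it is of order $\exp\{-\frac\pi2\sqrt\kappa\arccos K^{-1/2}\}$. No such bound holds at a single fraction, or at any fixed finite list of fractions below one.

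We then consider $n$ Gaussian observations of $P$ predictors, with $K$ and $\kappa$ fixed, $4P/K\le n\le P$, and least squares in each subset. A version of split-and-merge that varies the subset size has the sure screening property above the signal level $n^{-\omega/2+\epsilon}$, and it can fail at the level $n^{-\omega/2-\epsilon}$.

## 1. The problem

Consider the linear regression model
$$y=x^T\beta+\varepsilon ,$$
where $x\in\mathbb R^P$ has mean zero and covariance $\Sigma$, and $\varepsilon$ is uncorrelated with $x$.

The split-and-merge (SaM) approach of Liang (2014) and Song and Liang (2015) divides the predictors into subsets, screens each subset, and merges the survivors. The regression on a subset $S$ is misspecified. Its Kullback–Leibler projection has the coefficient vector
$$\beta^S=\Sigma_{SS}^{-1}(\Sigma\beta)_S ,$$
which we extend by zeros outside $S$. Theorem 5 of Liang (2014) shows that, in a fixed subset, the posterior retains the predictors with $\beta_j^S\neq0$. It does not say whether the true predictors are among them.

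Let $S$ contain $j$, and let it contain each other index independently with probability $q$. This is the subset of $x_j$ when every predictor is sent at random to one of $1/q$ subsets. For a real number $K>1$, define
$$F_j(q)=E_q\,\beta_j^S,\qquad T_j=\max_{0\le q\le 1/K}|F_j(q)| .$$
Thus $F_j(0)$ is the marginal regression coefficient and $F_j(1)=\beta_j$. We ask:

> If $\beta_j$ is not small, how small can $T_j$ be?

## 2. Faithfulness Approach

This approach excludes cancellation by assumption.

- Sure independence screening (Fan and Lv, 2008) assumes that the true predictors have marginal covariances with $y$ that are bounded below.
- Partial faithfulness (Bühlmann et al., 2010) holds for almost every $\beta$, but a lower bound on the size of the partial correlations must be assumed separately. Lower bounds of this kind can be very restrictive (Uhler et al., 2013).
- Castelo and Roverato (2006) use random conditioning sets in graphical models, under faithfulness.

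## 3. Random Subset Approach

- Mielniczuk and Teisseyre (2014) and Tian and Feng (2023) screen with many random subsets. A subset that contains all $k$ true predictors has no cancellation, but this event has probability $q^{k-1}$.
- Wang et al. (2016) decorrelate the whole design before splitting. They also point out that SaM may pass many irrelevant predictors to its second stage.
- Averages of subset regressions are related to ridge regression for isotropic designs (LeJeune et al., 2020) and for determinantal subsets (Mutný et al., 2020).

I know of no earlier lower bound on $T_j$ that needs no faithfulness assumption and is free of both $P$ and $k$. For designs with bounded condition number, we will show:

- **Visibility.** Such a bound holds, and the number of predictors with large $T_j$ is also bounded independently of $P$.
- **Sharpness.** The exponent in the bound is exact. The reason is that any curve analytic on a slightly larger ellipse occurs, approximately and up to scale, as a subset coefficient.

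The proofs borrow several ideas:

- positive representations of complex weights (Weingarten, 2002);
- analytic continuation of averaged resolvents (Golden and Papanicolaou, 1983);
- the two-constant theorem as a tool for extrapolation (see Trefethen, 2020);
- the limiting spectrum of a compressed random projection (Wachter, 1980).

Kong and Valiant (2018) earlier used a bounded condition number and polynomial approximation to estimate the explained variance without sparsity.

## 4. Conditions and the Exponent

$(A_1)$ The eigenvalues of $\Sigma$ lie in $[1,\kappa]$ for some $\kappa>1$, and $\|\beta\|_2\le1$.

$(A_2)$ The data are $n$ independent copies of $(x,y)$, with $x\sim N(0,\Sigma)$ and an independent error $\varepsilon\sim N(0,\sigma^2)$, $0<\sigma\le1$.

Condition $(A_2)$ is used only for the finite-sample results. Define the ellipse and the segment
$$\Omega_\kappa=\Big\{q\in\mathbb C:\ |q|+|1-q|<\frac{\kappa+1}{\kappa-1}\Big\},\qquad I=[0,1/K].$$
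Let $\omega(\cdot)$ be the harmonic function on $\Omega_\kappa\setminus I$ with boundary value 1 on $I$ and 0 on $\partial\Omega_\kappa$. **The exponent $\omega=\omega(K,\kappa)\in(0,1)$ is its value at $q=1$.**

Put
$$\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \theta_0=2\arcsin K^{-1/2},\qquad \Xi=\exp\Big\{-\frac{\pi(\pi-\theta_0)}{2\eta}\Big\}.$$
Note that $\cosh\eta=(\kappa+1)/(\kappa-1)$.

**Proposition 1** [Size of the exponent] For all $K>1$ and $\kappa>1$,
$$\frac{\Xi}{3\log(e+\eta/\theta_0)}\le\omega\le\frac8\pi\,\Xi .$$
For fixed $K$ and $\kappa\to\infty$, $\omega\asymp\exp\{-\frac\pi2\sqrt\kappa\arccos K^{-1/2}\}$. For fixed $\kappa$ and $K\ge2$, $\omega\asymp1/\log K$.

## 5. Variable Screening in a Random Subset

**Theorem 1** [Visibility] Assume $(A_1)$.

(a) For every $j$ and every $K>1$,
$$|\beta_j|\le 40\kappa\,T_j^{\,\omega}.$$

(b) There is a constant $C$, depending only on $\kappa$, such that
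$$\sum_{j=1}^P\max_{0\le q\le1}\{F_j(q)^2+F_j'(q)^2\}\le C.$$

By (b), at most $C/\tau^2$ predictors have $T_j\ge\tau$, whatever the value of $P$. Part (a) also gives a statement about a single split.

**Corollary 1** Assume $(A_1)$, and let $t_j=(|\beta_j|/40\kappa)^{1/\omega}$. Draw $q$ uniformly from $(0,1/K]$ and then draw $S$. Then
$$\Pr(|\beta_j^S|\ge t_j/4)\ge c\,t_j^2,$$
where $c>0$ depends only on $\kappa$.

## 6. Limits of Random Splitting

Let $V_S=1/(\Sigma_{SS}^{-1})_{11}$ be the residual variance of $x_1$ given the rest of its subset. Under $(A_1)$, $1\le V_S\le\kappa$.

**Theorem 2** [Every analytic curve occurs] Let $1<\kappa_0<\kappa$. There are positive constants $c,C,k_0$, depending only on $\kappa_0$ and $\kappa$, with the following property.

Let $f$ be analytic on $\Omega_{\kappa_0}$, real on the real axis, and bounded by 1. For all $P\ge k\ge k_0$ there is a model satisfying $(A_1)$, with at most $k$ nonzero coefficients, such that for every $q\in[0,1]$
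$$\Pr{}_q\Big(\big|V_S\beta_1^S-cf(q)\big|>\frac{C\log k}{\sqrt k}\Big)\le k^{-10}. \tag{1}$$

At $q=1$ the subset is not random, so (1) also controls $\beta_1$.

**Corollary 2** [Sharpness] Fix $K>1$ and $\kappa>1$.

(a) Let $\epsilon>0$. For all large $k$ and all $P\ge k$, there is a model satisfying $(A_1)$, with at most $k$ nonzero coefficients, such that
$$|\beta_1|\ge k^{-\omega/2-\epsilon},\qquad \sup_{q\le1/K}\Pr{}_q\big(|\beta_1^S|>k^{-1/2-\epsilon/2}\big)\le k^{-10}.$$
Hence Theorem 1(a) is false for every exponent larger than $\omega$, whatever constant replaces $40\kappa$.

(b) Fix fractions $q_1,\dots,q_r\in[0,1)$. For all large $k$ and all $P\ge k$, there is such a model with $|\beta_1|\ge c'$ in which, at each $q_i$,
$$|\beta_1^S|\le C(\log k)/\sqrt k\quad\text{with probability at least }1-k^{-10}.$$
The constants $c'>0$ and $C$ do not depend on $k$ or $P$.

By (b), repeating the split with the same number of subsets gives no dimension-free lower bound on the subset coefficient. The subset size has to vary.

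## 7. SaM with Varying Subset Size

Fix a threshold $\tau$. Put $\ell=\log(nP)$, $J=\lceil C_1/\tau\rceil$ and $B=\lceil C_1\ell/\tau^2\rceil$.

1. **Split.** For each fraction $q_i=i/(JK)$, $1\le i\le J$, make $B$ independent splits. In one split, give the predictors independent uniform labels on a circle of length one, and cover the circle by $\lceil1/q_i\rceil$ arcs of length $q_i$. Each arc defines a subset.
2. **Stage I.** Fit least squares in each subset, using zero estimates if the subset has more than $n/2$ predictors. Each predictor takes its estimate from the first arc that contains its label. Let $\bar\beta_j(q_i)$ be the average of its $B$ estimates.
3. **Merge.** Pass $\tilde S=\{j:\max_i|\bar\beta_j(q_i)|\ge\tau\}$ to Stage II.

**Theorem 3** [Sure screening and its threshold] There are constants $C_1,C_2,C_3$, depending only on $\kappa$, such that the following holds when $n\ge4P/K$ and $C_2\sqrt{\ell/n}\le\tau\le1$.

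(a) Under $(A_1)$ and $(A_2)$, with probability at least $1-1/(nP)$,
$$\{j:|\beta_j|\ge40\kappa(2\tau)^\omega\}\subset\tilde S\qquad\text{and}\qquad|\tilde S|\le C_3/\tau^2 .$$

(b) Fix $K\ge4$, $\kappa$ and $\epsilon>0$, and let $n\to\infty$ with $4P/K\le n\le P$. There are models satisfying $(A_1)$ and $(A_2)$, with at most $n$ nonzero coefficients and $|\beta_1|\ge n^{-\omega/2-\epsilon}$, for which $\Pr(1\in\tilde S)\to0$ for every admissible choice of $\tau$. In these models the $t$-statistic of $x_1$ in its subset is asymptotically $N(0,1)$ at every fraction $q\le1/K$.

Take $\tau=n^{-1/2+\epsilon}$ in (a), with $K$ and $\kappa$ fixed and $0<\epsilon<1/2$. For large $n$, the merged set has size $O(n^{1-2\epsilon})$ and contains every predictor with $|\beta_j|\ge n^{-\omega/2+\epsilon}$. So the signal threshold of this procedure is $n^{-\omega/2}$, up to factors $n^{\epsilon}$.

Part (a) allows $K$ to grow. With $K=\max(2,4P/n)$ and $\tau=n^{-1/4}$, its threshold tends to zero for fixed $\kappa$ whenever $P\le n^{1+o(1)}$. No sparsity is needed.

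The procedure uses $O(\ell/\tau^3)$ splits. Each costs $O(nP(1+P/K))$ operations in expectation, and all subset fits can run in parallel.

## 8. Examples

**Example I.** Let $x_1$ and $x_2$ have equal variances and correlation $-\rho$, and let the other predictors be independent of them. If $y=\rho x_1+x_2+\varepsilon$, then $\beta_1^S=0$ unless $2\in S$. Hence $F_1(q)=q\beta_1$. Marginal screening misses $x_1$, and splitting attenuates it only linearly.

**Example II.** For $K=\kappa=4$, Proposition 1 gives $0.012<\omega<0.13$. By Corollary 2, there are designs with condition number at most 4 and a small coefficient $\beta_1$ for which $T_1<|\beta_1|^{7}$.

## 9. Discussion

- With a bounded condition number, faithfulness on a positive fraction of random subsets is automatic, provided that the subset size varies.
- For fixed $K$, the worst-case exponent $1/\omega$ is exponential in $\sqrt\kappa$. The results are therefore structural and asymptotic, and the constants are not meant for tuning.
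- Theorem 3 concerns least squares in each subset, not the sparse posterior of the original SaM. Its part (b) does not limit methods that use all predictors jointly or that iterate on the merged set.
- Theorem 1 uses both eigenvalue bounds. I do not know whether the upper bound can be replaced by a bound on the variances alone.

## Appendix: Proofs

### A.1 Proof of Theorem 1

**Step 1: a resolvent formula.** Put $h=(\kappa-1)/(\kappa+1)$ and write
$$\Sigma=\tfrac{\kappa+1}2(\mathrm{Id}-hA),\qquad v=\tfrac{2}{\kappa+1}\Sigma\beta .$$
Then $\|A\|\le1$ and $\|v\|\le2$.

Let $D$ be the diagonal indicator matrix of $S$, and let $Z=hD$. The normal equations $D\Sigma\beta^S=D\Sigma\beta$ read $(\mathrm{Id}-ZA)\beta^S=Dv$. Therefore
$$\beta^S=h^{-1}Z\,M(Z)\,v,\qquad M(Z)=(\mathrm{Id}-AZ)^{-1}. \tag{2}$$
In particular, $\beta_j^S=e_j^TM(Z)v$ when $j\in S$.

The matrix $M(Z)$ is holomorphic in the diagonal entries of $Z$ on the open unit polydisc. For a complex vector $w\ne0$ and $\xi=M(Z)w$,
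$$\operatorname{Re}\,w^*M(Z)w=\|\xi\|^2-\operatorname{Re}\,\xi^*AZ\xi>0. \tag{3}$$

**Step 2: complex fractions are still probabilities.** Expectations under $E_q$ are polynomials in $q$, so they are defined for complex $q$. Let $q\in\Omega_\kappa$, and choose $\varrho\in(h,1)$ with $|q|+|1-q|\le\varrho/h$. On the circle $|z|=\varrho$, with normalized arc length, define
$$p_q(z)=1+2\operatorname{Re}\frac{q\,h/z}{1-h/z}.$$
Expanding in powers of $z$ shows that, for every $\psi$ holomorphic on the unit disc,
$$\int\psi\,p_q=(1-q)\psi(0)+q\,\psi(h). \tag{4}$$

Put $t=h/\varrho$. As $z$ varies, $(h/z)/(1-h/z)$ traces the circle with center $t^2/(1-t^2)$ and radius $t/(1-t^2)$. Hence
$$\min_z p_q=1+\frac{2(t^2\operatorname{Re}q-t|q|)}{1-t^2}.$$
Squaring the inequality $|1-q|\le1/t-|q|$ shows that this minimum is nonnegative. So $p_q$ is a probability density.

Apply (4) one coordinate at a time. For a function of $Z$ holomorphic on the polydisc, $E_q$ equals the ordinary expectation in which the random entries $Z_{ii}$ are independent with density $p_q$.

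**Step 3: part (a).** Keep $Z_{jj}=h$. For $\zeta\in\{1,i,-1,-i\}$, put
$$w_\zeta=v+\zeta e_j,\qquad \varphi_\zeta(q)=E_q\,w_\zeta^*M(Z)w_\zeta .$$
By polarization, $F_j=\frac14\sum_\zeta\zeta\varphi_\zeta$. By (3) and Step 2, each $\varphi_\zeta$ has positive real part on $\Omega_\kappa$, unless it vanishes identically. Thus
$$U=2^{-1/2}\sum_\zeta\operatorname{Re}\sqrt{\varphi_\zeta}$$
is a nonnegative harmonic function on $\Omega_\kappa$. Since $|\varphi_\zeta|^{1/2}\le\sqrt2\operatorname{Re}\sqrt{\varphi_\zeta}$, we have $|F_j|^{1/2}\le U$.

At $q=1$, $|\varphi_\zeta(1)|\le\|w_\zeta\|^2(\kappa+1)/2$. Also $\sum_\zeta\|w_\zeta\|^2=4(\|v\|^2+1)\le20$. By the Cauchy–Schwarz inequality, $U(1)\le s:=\sqrt{40\kappa}$.

If $T_j=0$, then $F_j\equiv0$ and there is nothing to prove. Otherwise consider the subharmonic function $u=\frac12\log|F_j|-U/s$. It satisfies
$$u\le\log U-U/s\le\log s-1\ \text{ on }\Omega_\kappa,\qquad u\le\tfrac12\log T_j\ \text{ on }I.$$
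The two-constant theorem (Ransford, 1995, Theorem 4.3.7) bounds such a function at a point by the average of the two bounds, weighted by harmonic measure. Hence
$$u(1)\le\tfrac\omega2\log T_j+(1-\omega)(\log s-1).$$
Since $U(1)\le s$, this gives
$$|\beta_j|\le e^{2\omega}(40\kappa)^{1-\omega}T_j^\omega\le40\kappa\,T_j^\omega .$$

**Step 4: part (b).** Now let every index, including $j$, enter $S$ with probability $q$. The mean of the vector $\beta^S$ is then $qF(q)$, where $F=(F_1,\dots,F_P)^T$.

Take $\varrho=(1+h)/2$, and let $\Gamma$ be the ellipse $|q|+|1-q|=\varrho/h$. By (2) and Step 2,
$$\|qF(q)\|\le\frac{2\varrho}{h(1-\varrho)}\qquad\text{on }\Gamma .$$
The distance from $\Gamma$ to $[0,1]$ is positive and depends only on $\kappa$. So $\|F\|\le C$ on $\Gamma$, and Cauchy's formula gives
$$\max_{[0,1]}(F_j^2+F_j'^2)\le C\oint_\Gamma|F_j(q)|^2\,|dq| .$$
Summing over $j$ completes the proof. ∎

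### A.2 Proof of Corollary 1

First note that
$$\|\beta^S\|^2\le(\beta^S)^T\Sigma\beta^S\le\beta^T\Sigma\beta\le\kappa . \tag{5}$$
By Theorem 1, $T_j\ge t_j$ and $|F_j'|\le C$, and we may take $C\ge1$. Hence $|F_j(q)|\ge t_j/2$ on a fraction at least $t_j/(2C)$ of $I$. At each such $q$, (5) gives $\Pr_q(|\beta_j^S|\ge t_j/4)\ge t_j/(4\sqrt\kappa)$. ∎

### A.3 Proof of Theorem 2

Fix $\kappa_1\in(\kappa_0,\kappa)$. Put
$$\lambda=\kappa_1-1,\qquad z=(\kappa_1+1)/\lambda=\cosh\eta_1 .$$
The parameter $\eta_0$ of $\Omega_{\kappa_0}$ satisfies $\eta_0>\eta_1$. All constants below depend only on $\kappa_0$ and $\kappa$.

Define
$$G(a,b)=\sqrt{a^2+b^2-2zab+z^2-1},$$
$$g(\alpha,q)=q-\frac{1+\lambda(\alpha+q)}{2\kappa_1}+\frac{\lambda}{4\kappa_1}G(1-2\alpha,1-2q).$$
For $a=\cos\phi$ and $b=\cos\theta$,
$$G^2=\{z-\cos(\theta-\phi)\}\{z-\cos(\theta+\phi)\}\ge(z-1)^2 .$$
So $g$ is analytic and bounded on a fixed complex neighborhood of $[0,1]^2$. Also $G(\pm1,b)=z\mp b$, which gives $g(0,q)=q$.

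**Lemma 1** Let $H$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^N$, $N\ge3$. Let $\Lambda=\mathrm{Id}+\lambda H$ and $u=N^{-1/2}(1,\dots,1)^T$. For a fixed set $S$ of size $m$, put $X=u_S^T\Lambda_{SS}^{-1}u_S$. Then, for $t\ge1$,
$$\Pr\big(|X-g(r/N,m/N)|>Ct/\sqrt N\big)\le2e^{-t^2}.$$

*Proof.* Let $R$ be $\Lambda_{SS}^{-1}$ extended by zeros, and let
$$W=m-\operatorname{tr}R=\lambda\operatorname{tr}(RH).$$
Write $H=OH_0O^T$ with $O$ Haar distributed on $SO(N)$. Both $X$ and $W/N$ are $2\lambda$-Lipschitz functions of $O$ in the Frobenius norm.

An $L$-Lipschitz function on $SO(N)$ deviates from its mean by more than $s$ with probability at most $2\exp\{-(N-2)s^2/(24L^2)\}$ (Meckes, 2019, Theorem 5.17). It therefore suffices to show that $EX=g(r/N,m/N)+O(1/N)$.

By orthogonal invariance, $E\Lambda_{SS}^{-1}$ is a multiple of the identity. Hence $EX=m/N-EW/N$.

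Take $i\in S$ and $l\notin S$. Rotate $H$ in the $(i,l)$ plane, so that
$$\dot H=[e_ie_l^T-e_le_i^T,\,H],\qquad \dot R=-\lambda R\dot HR .$$
The law of $H$ is invariant, so the derivative of $(RH)_{il}$ has mean zero. Since $Re_l=0$, this says
$$E\big[R_{ii}(H-\lambda HRH)_{ll}-(RH)_{ii}-\lambda(RH)_{il}^2\big]=0 .$$
Sum over $i\in S$ and $l\notin S$. The matrix $H-\lambda HRH$ has trace $r-W$, and its $S\times S$ block has trace $W/\lambda$. Also $\sum_{i,l}(RH)_{il}^2\le N$. Thus
$$E\big[(m-W)(r-W-W/\lambda)-(N-m)W/\lambda\big]=O(N).$$

With $\alpha=r/N$ and $q=m/N$, this is $E\,p(W/N)=O(1/N)$, where
$$p(w)=\kappa_1w^2-\{1+\lambda(\alpha+q)\}w+\lambda\alpha q .$$
Since $\operatorname{Var}(W/N)=O(1/N)$, we get $p(EW/N)=O(1/N)$.

The discriminant of $p$ is $\lambda^2G(1-2\alpha,1-2q)^2/4\ge1$, and its smaller root is $q-g(\alpha,q)$. The block $H_{SS}$ has at most $\min(r,m)$ nonzero eigenvalues, all in $[0,1]$. Hence $W/N\le(\lambda/\kappa_1)\min(\alpha,q)$, which lies below the midpoint of the two roots. It follows that $EW/N=q-g(\alpha,q)+O(1/N)$. ∎

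**Lemma 2** Every $f$ as in Theorem 2 can be written as
$$f(q)=A_0+A_1g(0,q)+\int_0^1g(\alpha,q)\,\nu(\alpha)\,d\alpha,\qquad 0\le q\le1 .$$
Here $A_0,A_1$ are real with $|A_0|,|A_1|\le C$. The function $\nu$ is real on $[0,1]$, and it is analytic and bounded by $C$ on a fixed neighborhood of $[0,1]$.

*Proof.* Direct differentiation gives $G_{aa}=(z^2-1)(1-b^2)/G^3$. By symmetry,
$$(1-a^2)G_{aa}=(1-b^2)G_{bb}. \tag{6}$$
Let $\mathsf L_l$ be the Legendre polynomial of degree $l\ge1$. Define
$$u_l(b)=\int_{-1}^1\mathsf L_l'(a)\,G\,da,\qquad v_l(b)=\int_{-1}^1\mathsf L_l(a)\,G_a\,da .$$
Integration by parts gives $u_l+v_l=(z-b)-(-1)^l(z+b)$, so $v_l''=-u_l''$. By (6), another integration by parts, and Legendre's equation,
$$(1-b^2)v_l''=-\int_{-1}^1(1-a^2)\mathsf L_l'\,G_{aa}\,da=-l(l+1)\,v_l .$$
Differentiating once more shows that $v_l'$ solves Legendre's equation. It is smooth on $[-1,1]$, so $v_l'=v_l'(1)\,\mathsf L_l$. Since $G_{ab}(a,1)=-(z^2-1)/(z-a)^2$, we obtain
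$$u_l'=\mu_l\mathsf L_l-1-(-1)^l,\qquad \mu_l=(z^2-1)\int_{-1}^1\frac{\mathsf L_l(a)}{(z-a)^2}\,da. \tag{7}$$

By Rodrigues' formula,
$$\mu_l=(z^2-1)(l+1)\int_{-1}^1\Big\{\frac{1-a^2}{2(z-a)}\Big\}^l\frac{da}{(z-a)^2}.$$
The expression in braces has maximum $e^{-\eta_1}$, attained at $a=e^{-\eta_1}$. Hence $\mu_l>0$ and $\mu_l^{1/l}\to e^{-\eta_1}$.

Regard $f$ as a function of $b=1-2q$, and expand $df/db=\sum_{l\ge0}f_l\mathsf L_l$. Fix $\eta_2\in(\eta_1,\eta_0)$. Analyticity on $\Omega_{\kappa_0}$ gives $|f_l|\le Ce^{-\eta_2l}$. So $f_l/\mu_l$ decays geometrically, and
$$\nu_0=\sum_{l\ge1}(f_l/\mu_l)\,\mathsf L_l'$$
is analytic and bounded on a fixed neighborhood of $[-1,1]$.

By (7), the derivative of $\int_{-1}^1G\nu_0\,da$ in $b$ differs from $df/db$ by a bounded constant. Finally, $g$ is a constant multiple of $G$ plus an affine function, and $q=g(0,q)$. This gives the stated representation. ∎

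**Discretization.** Apply Gauss quadrature with $d=\lceil C\log k\rceil$ nodes to the integral in Lemma 2. Its weights are positive and sum to one. The integrand is analytic and bounded on a fixed neighborhood of $[0,1]$, so the error is $O(1/k)$.

Add the node $\alpha_0=0$ with coefficient $A_1$. Put $N=\lfloor(k-1)/(d+1)\rfloor$, and round every node to a multiple of $1/N$. We obtain real numbers $s_i$ with $\sum_i|s_i|\le C$ and
$$\sup_{0\le q\le1}\Big|f(q)-A_0-\sum_{i=0}^ds_i\,g(\alpha_i,q)\Big|\le C/N. \tag{8}$$

**The model.** Let $\rho=\sqrt{\kappa/\kappa_1}>1$, and let $\delta>0$ be a small constant.

- There are $d+1$ mutually uncorrelated groups of $N$ predictors. Group $i$ has covariance $\rho(\mathrm{Id}+\lambda H_i)$, where $H_i$ is a projection of rank $\alpha_iN$.
- The predictor $x_1$ has variance $\rho$, and its covariance with group $i$ is $\delta\sqrt{|s_i|}\,u$.
- All remaining predictors have variance one and are uncorrelated with everything else.

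The diagonal blocks for $x_1$ and the groups have eigenvalues in $[\rho,\kappa/\rho]$. For small $\delta$, the eigenvalues of $\Sigma$ therefore lie in $[1,\kappa]$.

Define a vector $\gamma$ with $\gamma_1=\delta^2A_0/\rho$, with entries $-\delta\operatorname{sign}(s_i)\sqrt{|s_i|}\,u$ on group $i$, and with zeros elsewhere. Put $\beta=\Sigma^{-1}\gamma$. Then $\beta$ has at most $k$ nonzero entries, and $\|\beta\|\le\|\gamma\|\le1$ for small $\delta$.

Let $X_i(S)$ be the quadratic form of Lemma 1 for group $i$, and let $m_i$ be the number of members of $S$ in that group. For every $S$ containing 1, the Schur complement formula gives
$$V_S\,\beta_1^S=\frac{\delta^2}{\rho}\Big\{A_0+\sum_is_iX_i(S)\Big\}. \tag{9}$$

**Choice of the projections.** Call a set of group predictors *bad* if
$$|X_i(S)-g(\alpha_i,m_i/N)|>C\sqrt{\log k/N}\quad\text{for some }i .$$
Draw the $H_i$ at random. By Lemma 1, each fixed set is bad with probability at most $k^{-13}$ when $C$ is large. There are at most $k$ possible sizes. So we can fix the $H_i$ in such a way that, for every size, at most a fraction $k^{-12}$ of the sets of that size are bad.

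Under $\Pr_q$, the set of selected group predictors is uniform given its size. It is therefore bad with probability at most $k^{-12}$, for every $q$. By Hoeffding's inequality, $\max_i|m_i/N-q|\le C\sqrt{\log k/N}$ except with probability $k^{-11}$.

The function $g$ is Lipschitz, and $\sqrt{\log k/N}\le C(\log k)/\sqrt k$. Now (8) and (9) give (1) with $c=\delta^2/\rho$. ∎

### A.4 Proof of Corollary 2

(a) Under the substitution $q=\sin^2(\theta/2)$, we have $|q|+|1-q|=\cosh(\operatorname{Im}\theta)$. Let $1<\kappa_0<\kappa$, and let $\omega_0(\cdot)$ be the harmonic measure of $I$ in $\Omega_{\kappa_0}$.

The harmonic measure of $[0,1]$ in $\Omega_{\kappa_0}$ is $1-|\operatorname{Im}\theta|/\eta_0$. Hence $\omega_0(\cdot)\le1-\eta/\eta_0$ on $\partial\Omega_\kappa$. By the maximum principle, $\omega_0(1)\le\omega+1-\eta/\eta_0$. Choose $\kappa_0$ so close to $\kappa$ that $\omega_0(1)\le\omega+\epsilon/2$.

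Let $\Phi$ map the doubly connected domain $\Omega_{\kappa_0}\setminus I$ conformally onto an annulus $1<|\Phi|<e^\mu$, with $|\Phi|\to1$ at $I$. Then $\log|\Phi|=\mu\{1-\omega_0(\cdot)\}$. By symmetry, after a rotation, $\Phi(\bar q)=\overline{\Phi(q)}$. Consider the Chebyshev-type function
$$f=\tfrac12e^{-m\mu}(\Phi^m+\Phi^{-m}),\qquad m=\lceil(\log k)/(2\mu)\rceil .$$
Its imaginary part tends to zero at every real point of $\Omega_{\kappa_0}$. By the reflection principle, $f$ is analytic on all of $\Omega_{\kappa_0}$. Since $\Phi(1)$ is real,
$$|f|\le1,\qquad \max_I|f|\le e^{-m\mu}\le k^{-1/2},\qquad |f(1)|\ge\tfrac12e^{-m\mu\omega_0(1)}\ge c\,k^{-\omega_0(1)/2}.$$

Apply Theorem 2. Because $\omega_0(1)<1$, the error in (1) is negligible at $q=1$, and $|\beta_1|\ge c\,k^{-\omega/2-\epsilon/4}$. For $q\le1/K$, we have $|\beta_1^S|\le C(\log k)/\sqrt k$ except with probability $k^{-10}$. Multiplying $\beta$ by $k^{-2\epsilon/3}$ gives both displayed bounds for large $k$.

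By (5), these models have $T_1\le k^{-1/2}$ for large $k$. Since $\epsilon$ is arbitrary, no exponent larger than $\omega$ is possible.

(b) Apply Theorem 2 to a constant multiple of $\prod_i(q-q_i)$. ∎

### A.5 Proof of Theorem 3

In a split at fraction $q_i$, the subset $S$ used by predictor $j$ has the law $\Pr_{q_i}$. Since $q_iP\le n/4$, we have $|S|\le n/2$ except with probability $e^{-cn}$.

Under $(A_2)$, the residual $y-x^T\beta^S$ is Gaussian and independent of $x_S$, with variance $\sigma_S^2\le\kappa+1$. Given $S$ and its columns, the least squares estimate of $\beta_j^S$ is therefore
$$N\Big(\beta_j^S,\ \frac{\sigma_S^2}{V\chi^2}\Big). \tag{10}$$
Here $V\in[1,\kappa]$ is the residual variance of $x_j$ in $S$, and $\chi^2$ is chi-square with $n-|S|+1$ degrees of freedom. When $|S|\le n/2$, we have $\chi^2\ge n/4$ except with probability $e^{-cn}$.

Choose $C_1$ large and then $C_2$ large. The range of $\tau$ implies $n\ge C_2^2\ell$ and $JB\le n^{3/2}$.

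- By (10), each estimate is within $\tau/8$ of its $\beta_j^S$, except with probability $(nP)^{-4}$.
- By (5) and Hoeffding's inequality, each average of $B$ values of $\beta_j^S$ is within $\tau/8$ of $F_j(q_i)$, except with probability $(nP)^{-4}$.

By a union bound, with probability at least $1-1/(nP)$,
$$\max_{i,j}|\bar\beta_j(q_i)-F_j(q_i)|\le\tau/4. \tag{11}$$

(a) If $|\beta_j|\ge40\kappa(2\tau)^\omega$, then $T_j\ge2\tau$ by Theorem 1(a). Since $|F_j'|\le C$, some grid point has $|F_j(q_i)|\ge3\tau/2$, and so $j\in\tilde S$. Conversely, $j\in\tilde S$ implies $T_j\ge3\tau/4$. Theorem 1(b) bounds the number of such $j$.

(b) Use Corollary 2(a) with $k=n$ and $\sigma=1$. Then $T_1\le n^{-1/2}<3\tau/4$, so (11) implies $1\notin\tilde S$.

By (10), the $t$-statistic of $x_1$ is conditionally noncentral $t$, with noncentrality
$$\beta_1^S\sqrt{V\chi^2}/\sigma_S=O_P(n^{-\epsilon/2}).$$
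With probability tending to one, it has at least $n/2$ degrees of freedom. It therefore converges in law to $N(0,1)$. ∎

### A.6 Proof of Proposition 1

The function $\tilde\omega(\theta)=\omega(\sin^2(\theta/2))$ is defined on the strip $|\operatorname{Im}\theta|\le\eta$. It equals 0 on the edges and 1 on the slits $[-\theta_0,\theta_0]+2\pi\mathbb Z$, and it is harmonic elsewhere. We need its value at $\pi$.

**Upper bound.** On the rectangle $\theta_0\le\operatorname{Re}\theta\le2\pi-\theta_0$, the function $\tilde\omega$ is at most the harmonic measure of the two vertical sides. Separation of variables gives
$$\omega\le\frac4\pi\sum_{m\ge0}\frac{(-1)^m}{2m+1}\operatorname{sech}\frac{(2m+1)\pi(\pi-\theta_0)}{2\eta}\le\frac8\pi\,\Xi .$$

**Lower bound.** Consider the Green potential
$$Q(\theta)=\int_{-\theta_0}^{\theta_0}\log\Big|\coth\frac{\pi(\theta-s)}{4\eta}\Big|\,ds .$$
It vanishes on the edges and at infinity, and it is harmonic off $[-\theta_0,\theta_0]$. On the real line it is a convolution of symmetric decreasing functions, so its maximum is $Q(0)$. By the maximum principle, $\omega\ge Q(\pi)/Q(0)$.

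Put $x_0=\pi\theta_0/(4\eta)$. Using $\log\coth x\ge2e^{-2x}$, we get
$$\omega\ge\Xi\,\frac{e^{-2x_0}\sinh2x_0}{\int_0^{x_0}\log\coth x\,dx}.$$

- If $x_0\ge1/2$, the numerator is at least $(1-e^{-2})/2$ and the integral is at most $\pi^2/8$.
- If $x_0<1/2$, the numerator is at least $2x_0/e$. Since $\coth x\le1+1/x$, the integral is at most $x_0\{1+\log(1+1/x_0)\}\le2x_0\log(e+\eta/\theta_0)$.

Both cases give the stated lower bound.

**Asymptotics.** For fixed $K$, use $1/\eta=\sqrt\kappa/2+O(\kappa^{-1/2})$. For fixed $\kappa$, the lower bound is of order $1/\log K$.

For the matching upper bound, let $\mathcal G$ be the Green function of $\Omega_\kappa$ with pole at 0. The ellipse contains the disc of radius $1/(\kappa-1)$ about 0, so $\mathcal G\ge\log\{K/(\kappa-1)\}$ on $I$. By the maximum principle, $\omega\le\mathcal G(1)/\log\{K/(\kappa-1)\}$ for $K>\kappa-1$. ∎
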